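# SUPERLINEAR CONVERGENCE TO SINGULAR SOLUTIONS UNDER A SQUARE-ROOT ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider equations in $n$ variables and, more generally, inclusions $F(x)\in C$ with a stratified set $C$. The derivative of $F$ is assumed to be Lipschitz continuous, and directionally differentiable at the solutions. We construct a method which uses only values of $F$ and $F'$, and converges locally $Q$-superlinearly whenever the distance to the solution set is bounded by a multiple of the *square root* of the residual. Solutions may be singular and nonisolated. All but finitely many iterations take at most $2n+3$ evaluations; the others involve a search whose cost is exponential in $n$. For deterministic methods, we show that the exponent $1/2$ cannot be lowered, that directional differentiability cannot be dropped, and that an exponential initial cost cannot be avoided by methods with short steps. For 2-regular equations no search is needed, provided one parameter is large enough. Moreover, 2-regularity is necessary and sufficient for all equations with given second-order data to be solvable superlinearly, with the limit close to the starting point. For nonlinear programs with $C^3$ data satisfying a second-order sufficient condition, the method converges superlinearly near every Lagrange multiplier, including critical ones, without constraint qualifications.

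**Key words:** $C^{1,1}$-mapping, 2-regularity, singular solution, error bound, superlinear convergence, critical multiplier.

**AMS subject classifications.** 65H10, 90C30, 90C33, 90C60.

# 1 Introduction

We study how fast a nonlinear equation can be solved near a solution at which linearization is inadequate. Let $F:\mathbf R^n\to\mathbf R^m$, $S=F^{-1}(0)$ and $\bar x\in S$. The local theory of Newton-type methods rests on the *Lipschitzian error bound*

$$\operatorname{dist}(x,S)\le\kappa\|F(x)\|\quad\text{for all $x$ near $\bar x$}.\tag{1.1}$$

The following result is typical.

**Theorem 1.1** [20] *If $F'$ is Lipschitz continuous near $\bar x$ and (1.1) holds, then the Levenberg–Marquardt method with regularization parameter $\|F(x)\|^2$, started near $\bar x$, converges to a solution, and the distance to $S$ decreases quadratically.*

Fast methods for constrained, nonsmooth and generalized equations [3, 6] also assume (1.1), or conditions that imply it. Superlinear rates for the Levenberg–Marquardt method under Hölderian error bounds [1] need an exponent larger than $1/2$.

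At a singular solution, however, the natural estimate is

$$\operatorname{dist}(x,S)\le\kappa\|F(x)\|^{1/2}\quad\text{for all $x$ near $\bar x$}.\tag{1.2}$$

Izmailov and Solodov [12] developed a theory of 2-regularity for mappings whose derivative is only Lipschitz continuous and directionally differentiable. It describes the tangent cone to $S$, and yields a covering theorem with a square-root estimate. It also yields (1.2), see [11]. We ask whether these hypotheses suffice to *compute* a solution at a superlinear rate.

The available answers are partial. Near singular solutions with suitable 2-regularity properties, Newton-type methods converge linearly from certain starlike domains [7, 10, 18]. Extrapolation and overrelaxation accelerate them [5, 18], and give superlinear rates for special singularities [15]. The methods of [13] pass to a regularized equation, for which the solution has to be nondegenerate, and use second-order information. Deflation [8, 16] is designed for polynomial and analytic systems and uses higher derivatives.

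The work closest to ours is that of Charisopoulos and Davis [2]. They minimize, at a superlinear rate, a Lipschitz function which is sharp and satisfies a semismoothness condition uniformly along the solution set. Estimate (1.2) says that $\|F\|^{1/2}$ is sharp. But this function is not Lipschitz continuous near $\bar x$ unless $F'(\bar x)=0$, and directional differentiability of $F'$ provides no uniformity along $S$.

We show that (1.2) is nevertheless sufficient for superlinear convergence from a full neighborhood of $\bar x$, if $F'$ is Lipschitz continuous and is directionally differentiable at the solutions. No assumption is made on the structure of $S$ or on the rank of $F'$. The method is stated in Section 2 and analyzed in Section 3. It has two ingredients.

The first is a finite procedure, which we call a *sweep*. Started at distance $\delta$ from a solution, and given the rank of the derivative there, it reduces the residual to $o(\delta^2)$ without any regularity assumption. The second is an acceptance test which allows the whole analysis to take place at the limit of the iterates, so that no uniformity is needed. When no trial point passes the test, the method resorts to a search of exponential cost. This happens only finitely many times.

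Section 4 gives lower bounds for deterministic methods, which show that the hypotheses and the search are in the nature of the problem. In Section 5 we prove that 2-regularity makes the search unnecessary, and that it is exactly the condition on second-order data which guarantees superlinear convergence to a nearby solution. Section 6 treats critical multipliers.

Several ideas are borrowed. Intersecting successive linearizations, with a fallback when this fails, is the idea of [2]. When $F'(\bar x)=0$, our sweep is essentially their bundle step for $\|F\|^{1/2}$. Doubling the step at a double root is classical [15, 18]. Newton steps with a truncated singular value decomposition are studied in [21], identification by a power of the residual comes from [4], and our lower bounds use resisting oracles as in [17].

Norms are Euclidean, $B(x,t)$ is an open ball, and $J^+$ is the Moore–Penrose inverse of a matrix $J$. We finish this section with an expansion used throughout. Let $G$ have a Lipschitzian derivative near $x^*$, let $G(x^*)=0$, and let $P_*$ be the orthogonal projector onto $(\operatorname{im}G'(x^*))^\perp$. Suppose that the directional derivative $D(h)=(P_*G')'(x^*;h)$ exists for all $h$. Then $D$ is positively homogeneous and Lipschitz continuous. For Lipschitz mappings in finite dimensions, directional differentiability implies $B$-differentiability [19]. Hence there is a nondecreasing function $\omega$, with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$, such that for small $h$

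$$\|P_*G'(x^*+h)-D(h)\|\le\omega(\|h\|)\|h\|.\tag{1.3}$$

Integration along the segment gives

$$\|2P_*G(x^*+h)-D(h)h\|\le\omega(\|h\|)\|h\|^2.\tag{1.4}$$

# 2 The Method and Its Convergence

We work with the more general problem

$$F(x)\in C,\tag{2.1}$$

where $F:\mathbf R^n\to\mathbf R^m$ is differentiable and $C$ is closed and *stratified*. By this we mean that $C$ is a disjoint union of finitely many $C^3$-submanifolds (strata), and that for each stratum $M$ the set $(\operatorname{cl}M)\setminus M$ is covered by strata of smaller dimension. Put

$$S=F^{-1}(C),\qquad\rho(x)=\operatorname{dist}(F(x),C),\qquad\varphi(x)=\rho(x)^{1/2}.$$

The nearest point mapping $\pi_M$ of a stratum is of class $C^2$ in a neighborhood of $M$. Where it is defined, set $G_M=F-\pi_M\circ F$. Then $\rho\le\|G_M\|$.

For an equation, $C=\{0\}$ and $G_M=F$. For systems of equations, inequalities and complementarity conditions, the strata are given by sign patterns, and $G_M$ selects some components of $F$. For the cone of positive semidefinite matrices, the strata are given by the rank.

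Our *basic hypotheses* refer to a ball $V$ centered at $\bar x\in S$.

(H1) $F'$ is Lipschitz continuous on $V$ with a constant $L$.

(H2) At each $x^*\in S\cap V$ the mapping $P_*G'$ is directionally differentiable, where $G=G_M$ for the stratum $M$ containing $F(x^*)$, and $P_*$ is as in Section 1.

(H3) $\operatorname{dist}(x,S)\le\kappa\varphi(x)$ for all $x\in V$.

Since $G_M'=(I-\pi_M'(F))F'$, hypothesis (H1) makes $G_M'$ Lipschitz continuous near $x^*$, and (H2) holds whenever $F'$ is directionally differentiable at the solutions.

**Procedure 2.1 (sweep).** The data are a mapping $G$, a point $x$, and an integer $r\le\operatorname{rank}G'(x)$. Let $J$ be obtained from a singular value decomposition of $G'(x)$ by keeping the $r$ largest singular values. Put

$$P=I-JJ^+,\qquad W_0=\ker J,\qquad y^0=x-J^+G(x).$$

For $i=0,1,\dots$, output the point $\hat y^i=y^i-J^+G(y^i)$, and compute

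$$u^i=PG(y^i),\qquad g^i=\Pi_iG'(y^i)^Tu^i,$$

where $\Pi_i$ is the orthogonal projector onto $W_i$. Stop if $g^i=0$. Otherwise put

$$y^{i+1}=y^i-\frac{2\|u^i\|^2}{\|g^i\|^2}\,g^i,\qquad W_{i+1}=W_i\cap\{g^i\}^\perp.$$

Each step lowers the dimension of $W_i$, so the sweep stops with $i\le n-r$. It also stops if it reaches a point where $G$ or $G'$ is undefined.

**Algorithm 2.1** Choose $x^0$ and $R=R_0\ge2$. Given $x=x^k$, stop if $\rho(x)=0$. Otherwise proceed as follows.

1. *Trial points.* Put $\tau=\rho(x)^{1/4}$. Choose a stratum $M$ of least dimension among those with $\operatorname{dist}(F(x),M)\le\tau$. Let $G=G_M$, and let $r$ be the number of singular values of $G'(x)$ exceeding $\tau$. The trial points are the outputs of the sweep with data $(G,x,r)$, and the Gauss–Newton point $x-G'(x)^+G(x)$. (There are none if $M$ or $G'(x)$ is undefined.)

2. *Acceptance.* Call $y$ *admissible* if
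$$\|y-x\|+2R\varphi(y)\le R\varphi(x).\tag{2.2}$$
If some trial points are admissible, let $x^{k+1}$ be one of these with the least residual, and finish the iteration.

3. *Search.* Put $\Delta=\varphi(x)/R$, and take a maximal $\Delta$-separated subset of the closed ball with center $x$ and radius $R\varphi(x)/4$. For each of its points $z$, let $y(z)$ minimize
$$\operatorname{dist}(F(z)+F'(z)(y-z),\,C)\quad\text{subject to}\quad\|y-z\|\le\Delta.$$
If $\varphi(y(z))\le\varphi(x)/4$ for some $z$, put $x^{k+1}=y(z)$. Otherwise double $R$ and return to Step 2.

An iteration which ends in Step 2 evaluates $F$ and $F'$ at no more than $2n+3$ new points. Step 3 involves at most $(1+R^2/2)^n$ points $z$, and its subproblems are convex if $C$ is convex. The constants $L$ and $\kappa$ are not used.

Our main result is the following.

**Theorem 2.1** *Assume (H1)–(H3), fix $R_0\ge2$, and put $\bar R=\max\{R_0,8\kappa,8\sqrt L\}$. For every $x^0$ close enough to $\bar x$, Algorithm 2.1 is well defined, and either stops at a point $x^*\in S$ or generates a sequence converging to a point $x^*\in S$. Moreover:*

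*(a) $R\le\bar R$ throughout, and $\|x^*-x^0\|\le\bar R\varphi(x^0)$.*

*(b) Step 3 is entered only finitely many times. It is never entered if $\bar x$ is isolated in $S$ and $R_0\ge2\kappa$.*

*(c) If the sequence is infinite, then*
$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|),\qquad\rho(x^{k+1})=o(\rho(x^k)).$$
*If, for the mapping $G$ associated with $x^*$ in (H2), estimate (1.3) holds with $\omega(t)=O(t^\alpha)$, $0<\alpha\le1$, then the $Q$-order of convergence is at least $1+\alpha/(2d+2)$, where $d=\dim\ker G'(x^*)$.*

The proof is given in the next section.

**Example 2.1** Let $C=\{0\}$, $\bar x=0\in\mathbf R^3$, and

$$F(x)=\bigl(x_3-x_1^2,\ \ 2x_1x_2-(\min\{0,x_1+x_2\})^2\bigr).$$

The second component is the complementarity function of [12, Example 2.1]. The solution set consists of two arcs meeting at a kink. The rank of $F'$ is one at $\bar x$ and two at the other solutions. The mapping is not twice differentiable, (1.1) fails, and $\|F\|^{1/2}$ is not Lipschitz continuous. However, $F$ is 2-regular at $\bar x$, so (H1)–(H3) hold by Theorem 5.1 below.

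# 3 The Sweep at a Singular Solution

The next theorem needs neither regularity nor an error bound. It rests on a consequence of (1.3) and (1.4): with $h=y-x^*$,

$$\|P_*(2G(y)-G'(y)h)\|\le2\omega(\|h\|)\|h\|^2.\tag{3.1}$$

The unknown second-order term $D$ has cancelled. Thus each evaluation supplies an approximate *linear* equation for $x^*$.

**Theorem 3.1** *Let $G'$ be Lipschitz continuous near $x^*$, let $G(x^*)=0$, and let $P_*G'$ be directionally differentiable at $x^*$. Put $r=\operatorname{rank}G'(x^*)$ and $d=n-r$.*

*Then there is a constant $K$ such that, if $\delta=\|x-x^*\|>0$ is small enough, the sweep with data $(G,x,r)$ outputs a point $\hat y$ with*

$$\|\hat y-x\|\le(1+K\varepsilon)\delta,\qquad\|G(\hat y)\|\le K\varepsilon\delta^2,\qquad\text{where }\varepsilon=\omega(2\delta)^{1/(d+1)}.$$

**Proof.** Write $A=G'(x^*)$ and $\omega=\omega(2\delta)\ge\delta$. Constants in $O(\cdot)$ do not depend on $x$. Singular values are Lipschitz functions of the matrix, so

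$$\|G'(x)-J\|=O(\delta),\qquad\|A-J\|=O(\delta),\qquad\|J^+\|=O(1).$$

Also, $PJ=0$ and $(I-P)G'(x)=J$.

All the points $y^i$ belong to the affine set $E=y^0+W_0$, and $y^0$ is the orthogonal projection of $x$ onto $E$. Let $z$ be the projection of $x^*$ onto $E$. Since

$$J(y^0-x^*)=(I-P)\bigl(G'(x)(x-x^*)-G(x)\bigr)=O(\delta^2),$$

we have

$$\|z-x^*\|=O(\delta^2),\qquad\|y^0-z\|\le\delta.\tag{3.2}$$

Take any $y\in E$ with $\|y-x^*\|\le2\delta$, and put $h=y-x^*$. Then $Jh=O(\delta^2)$, and hence $Ah$, $G(y)$ and $G'(y)h$ are all $O(\delta^2)$. So the vector $e=2G(y)-G'(y)h$ is $O(\delta^2)$, while $P_*e=O(\omega\delta^2)$ by (3.1). Furthermore,

$$P(I-P_*)=P(A-J)A^+=O(\delta),\qquad PG'(y)=P(G'(y)-J)=O(\delta).$$

It follows that $Pe=O(\omega\delta^2)$. Using (3.2), we obtain a constant $c_1\ge1$ such that

$$\|PG'(y)\|\le c_1\delta,\qquad\|2PG(y)-PG'(y)(y-z)\|\le c_1\omega\delta^2.\tag{3.3}$$

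For $\hat y=y-J^+G(y)$, expansion at $y$ and the relation $G'(y)J^+=I-P+O(\delta)$ give

$$\hat y-y=O(\delta^2),\qquad G(\hat y)=PG(y)+O(\delta^3).\tag{3.4}$$

Now define

$$c_2=1+2c_1,\qquad a=(2c_1c_2^d\,\omega)^{1/(d+1)},\qquad\omega_i=(c_2/a)^i\omega.$$

For small $\delta$ we have $a\le1$, and then

$$\omega\le\omega_i\le\omega_d=\frac a{2c_1}\le\frac12,\qquad i=0,\dots,d.$$

Decompose $y^i-z=p^i+w^i$, where $p^i=\Pi_i(y^i-z)$. By construction, $y^i-y^0$ is orthogonal to $W_i$. Therefore $p^i=\Pi_i(y^0-z)$ and $\|p^i\|\le\delta$. Note that $w^0=0$.

Suppose that the sweep has reached $y^i$, and that

$$\|w^i\|\le\omega_i\delta,\qquad\|u^i\|>a\delta^2.$$

By (3.2), $\|y^i-x^*\|\le2\delta$, so (3.3) applies. Put $g=g^i/\|u^i\|$. Taking the inner product of the vector in the second estimate of (3.3) with $u^i/\|u^i\|$, we find that

$$\bigl|2\|u^i\|-\langle g,p^i\rangle\bigr|\le c_1\omega\delta^2+c_1\delta\|w^i\|\le2c_1\omega_i\delta^2\le a\delta^2.\tag{3.5}$$

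Hence $\langle g,p^i\rangle>a\delta^2$, and so $\|g\|>a\delta$. In particular $g\ne0$. Thus $i<d$, and the sweep continues with $y^{i+1}=y^i-2\|u^i\|g/\|g\|^2$. Then

$$w^{i+1}=w^i+\bigl(\langle g,p^i\rangle-2\|u^i\|\bigr)\frac g{\|g\|^2},$$

and (3.5) yields $\|w^{i+1}\|\le(1+2c_1/a)\omega_i\delta\le\omega_{i+1}\delta$.

By induction, there is an index $i\le d$ with $\|w^i\|\le\omega_i\delta\le a\delta/2$ and $\|u^i\|\le a\delta^2$. Since $y^i-x$ is orthogonal to $W_i$,

$$\|y^i-x\|=\|(I-\Pi_i)(z-x)+w^i\|\le\delta+O(\delta^2)+a\delta.$$

Both assertions now follow from (3.4), with $\hat y=\hat y^i$. ∎

**Lemma 3.1** *Assume (H1), let the condition in (H2) hold at a point $x^*\in S\cap V$, and fix $R>0$. Let $x\notin S$ be such that $\delta=\|x-x^*\|$ is small enough and $\delta\le R\varphi(x)$. Then Step 1 produces a trial point $\hat y$ with*

$$\|\hat y-x\|\le(1+\eta(\delta))\delta,\qquad\varphi(\hat y)\le\eta(\delta)\delta,\tag{3.6}$$

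*where $\eta(\delta)=O(\omega(2\delta)^{1/(2d+2)})$. If moreover $\delta\le\frac34R\varphi(x)$, then $\hat y$ is admissible.*

**Proof.** We have $(\delta/R)^{1/2}\le\tau=O(\delta^{1/4})$. Thus $\tau\to0$ and $\delta/\tau\to0$ as $\delta\to0$.

The stratum $M^*$ containing $F(x^*)$ is within $O(\delta)$ of $F(x)$. Any other stratum either is at a positive distance from $F(x^*)$ or has larger dimension than $M^*$. Hence $M=M^*$ for small $\delta$. Likewise, exactly $\operatorname{rank}G'(x^*)$ singular values of $G'(x)$ stay away from zero, and the others are $O(\delta)$. So $r=\operatorname{rank}G'(x^*)$.

Theorem 3.1 and the inequality $\rho\le\|G\|$ give (3.6). The last assertion holds as soon as $(1+2R)\eta(\delta)\le1/3$. ∎

**Proof.** [of Theorem 2.1.] Take $x^0$ so close to $\bar x$ that $B(x^0,2\bar R\varphi(x^0))\subset V$. Write $\varphi_k=\varphi(x^k)$.

Since $R\ge2$, a point accepted in Step 3 satisfies

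$$\|x^{k+1}-x^k\|\le R\varphi_k/2,\qquad\varphi_{k+1}\le\varphi_k/4.\tag{3.7}$$

It is therefore admissible. So at every iteration

$$\|x^{k+1}-x^k\|\le R(\varphi_k-2\varphi_{k+1}).\tag{3.8}$$

As long as $R\le\bar R$, it follows that $\|x^k-x^0\|\le\bar R\varphi_0$, and that all points used in Step 3 lie in $V$.

We claim that Step 3 succeeds if $R\ge4\max\{\kappa,\sqrt L\}$. By (H3), the ball in that step contains a solution, and this solution is within $\Delta$ of some $z$. By (H1), the optimal value of the subproblem for this $z$ is at most $L\Delta^2/2$. Using (H1) again, $\rho(y(z))\le L\Delta^2\le\rho(x)/16$, as claimed.

Consequently, $R$ never exceeds $\bar R$, and the algorithm is well defined. By (3.8), $\varphi_{k+1}\le\varphi_k/2$, and the iterates stop at, or converge to, a point $x^*\in S\cap V$ satisfying (a).

Suppose that the sequence is infinite, and put $\delta_k=\|x^k-x^*\|$. For large $k$ the parameter $R$ is constant, and summation of (3.8) gives

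$$\delta_k\le R\Bigl(\varphi_k-\sum_{j>k}\varphi_j\Bigr)\le R(\varphi_k-\varphi_{k+1}).\tag{3.9}$$

Hence Lemma 3.1 applies *at the limit point* $x^*$. Let $\hat y$ be the trial point it provides at iteration $k$, and let $\eta_k=\eta(\delta_k)$.

If $x^{k+1}$ came from Step 3, then (3.7) and (3.9) would give

$$\delta_k\le R\varphi_k/2+R\varphi_{k+1}\le\tfrac34R\varphi_k.$$

For large $k$ the point $\hat y$ would then be admissible, and Step 3 would not have been entered. This proves the first part of (b). If $\bar x$ is isolated and $R_0\ge2\kappa$, then (H3) gives $\|x-\bar x\|\le R_0\varphi(x)/2$ near $\bar x$. The second part of (b) follows from Lemma 3.1 applied at $\bar x$.

To prove (c), take $k$ large. If $\hat y$ is admissible, then $\varphi_{k+1}\le\eta_k\delta_k$. If it is not, then $R\varphi_k<\delta_k+(1+2R)\eta_k\delta_k$ by (3.6), and (3.9) gives

$$R\varphi_{k+1}\le R\varphi_k-\delta_k<(1+2R)\eta_k\delta_k.$$

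In either case $\varphi_{k+1}\le3\eta_k\delta_k$. By (3.9),

$$\delta_{k+1}\le3R\eta_k\delta_k,\qquad\varphi_{k+1}\le3R\eta_k\varphi_k.$$

Together with the estimate for $\eta$, this proves (c). ∎

# 4 Lower Bounds

In this section and the next one, $C=\{0\}$. A *method* is any deterministic rule which, given a starting point $y^0$, chooses $y^{i+1}$ as a function of $y^0,\dots,y^i$ and of the values of $F$ and $F'$ at these points. No restriction is placed on the amount of computation. We say that a run *approaches $x^*$ superlinearly* if

$$\Bigl(\min_{i\le k}\|y^i-x^*\|\Bigr)^{1/k}\to0\quad\text{as }k\to\infty.$$

Under the assumptions of Theorem 2.1, the evaluation points of Algorithm 2.1 have this property, because their number per iteration is bounded. (A run that stops is continued by repeating its final iterate.)

For $p\ge2$ we construct a family $\mathcal F_p$ of functions on $\mathbf R$. Let $\ell_k=8^{-k}$ and $I_0=[0,1]$. Divide $I_k$ into eight equal closed intervals, and choose as $I_{k+1}$ either the second or the seventh. Put $\psi=-1$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

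On the left component of $I_k\setminus I_{k+1}$, let $\psi$ increase from $-\ell_k^p$ to $-\ell_{k+1}^p$. On the right component, let it increase from $\ell_{k+1}^p$ to $\ell_k^p$. For both, use affine copies of one smooth monotone step function which is constant near the ends of its interval. Finally, put $\psi(s_\psi)=0$, where $\{s_\psi\}=\bigcap_kI_k$.

For $s\in I_k\setminus I_{k+1}$ we have $\ell_{k+2}\le|s-s_\psi|\le\ell_k$ and

$$\ell_{k+1}^p\le|\psi(s)|\le\ell_k^p,\qquad\psi'(s)=O(\ell_k^{p-1}),\qquad\psi''(s)=O(\ell_k^{p-2}).$$

Hence $\psi$ has a Lipschitzian derivative, and is of class $C^2$ if $p>2$. Its only zero is $s_\psi$, and

$$|s-s_\psi|\le8|\psi(s)|^{1/p}\quad\forall\,s\in[0,1].\tag{4.1}$$

**Lemma 4.1** *Let $s:\mathbf R^n\to\mathbf R$ be any function. Suppose that a differentiable mapping $F_\psi$ is assigned to each $\psi\in\mathcal F_p$, and that $F_\psi(y)$ and $F_\psi'(y)$ depend on $\psi$ only through $\psi(s(y))$ and $\psi'(s(y))$.*

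*Then for every method and every countable set of starting points there is $\psi\in\mathcal F_p$ with the following property. The run on $F_\psi$ from each of these points satisfies $|s(y^i)-s_\psi|\ge q^{i+1}$ for all $i$, where $q>0$ depends on the starting point.*

**Proof.** Number the runs by $j=0,1,\dots$. We choose $I_{k+1}$ at stage $k=0,1,\dots$. Write $k+1=2^j(2i+1)$, and consider the point $y^i$ of run $j$. The earlier points of this run were treated at earlier stages, so $y^i$ is already determined.

One of the two choices of $I_{k+1}$ is at distance at least $\ell_{k+1}$ from $s(y^i)$. We make this choice. It fixes $\psi$ near $s(y^i)$, and hence fixes the values returned to the method. The assertion holds with $q=8^{-2^{j+1}}$. ∎

Take $n=m=1$, $s(y)=y$ and $F_\psi=\psi$. The choices $p=1/\gamma$ and $p=2$, together with (4.1), give the two parts of the following theorem.

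**Theorem 4.1** *For every method there is a function $F:\mathbf R\to\mathbf R$ with a unique zero $\bar x$, such that no run from a rational starting point approaches $\bar x$ superlinearly. This function can be chosen in either of the following classes:*

*(a) functions of class $C^2$ with $|x-\bar x|\le8|F(x)|^\gamma$ near $\bar x$, for any prescribed $\gamma\in(0,1/2)$;*

*(b) functions satisfying (H1) and (H3).*

Thus the exponent in (H3) cannot be lowered, and (H2) cannot be omitted. We next show that the cost of the search reflects a real obstacle.

**Theorem 4.2** *There are absolute constants $L$ and $\kappa$ with the following property. For every $n$ and every method, there exist $F:\mathbf R^n\to\mathbf R$ satisfying (H1)–(H3) at $\bar x=0$, and nonzero starting points $x_j\to0$ with $\varphi(x_j)=\|x_j\|^2$, such that none of the first $2^n-1$ points $y$ of the run from $x_j$ satisfies both*

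$$\|y-x_j\|<\|x_j\|/2\qquad\text{and}\qquad|F(y)|<|F(x_j)|/16.$$

Note that $\|x_j\|/2$ eventually exceeds every fixed multiple of $\varphi(x_j)$.

**Proof.** Take a maximal family of disjoint balls $B_z=B(z,\|z\|^2)$ with $0<\|z\|<1/100$. It is locally finite away from the origin. By comparison of volumes, a maximal $\|z\|^2/4$-separated subset of $B(z,\|z\|^2/2)$ has at least $2^n$ points. So $B_z$ contains $2^n$ disjoint balls of radius $\|z\|^2/8$. One of them, with center $a_z$, will be selected. Put $\chi(v)=(\max\{0,1-\|v\|^2\})^3$ and

$$F(x)=\|x\|^4\Bigl(1-\sum_z\chi\bigl(8(x-a_z)/\|z\|^2\bigr)\Bigr).$$

This function is of class $C^2$ away from the origin. Near the origin, $F''$ is bounded by an absolute constant, and $F'(x)=O(\|x\|^2)$. This gives (H1) and (H2).

In a selected ball, $F(x)$ is at least an absolute multiple of $\|x-a_z\|^2$, because $1-\chi(v)\ge\|v\|^2$ for $\|v\|\le1$. Elsewhere $F(x)=\|x\|^4$. For small $x\ne0$, maximality implies that $B(x,\|x\|^2)$ meets some $B_z$, whence $\|x-a_z\|\le4\|x\|^2$. This gives (H3).

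We now treat the runs one after another. Before run $j$, the selection has been made in finitely many balls $B_z$. Choose $x_j$ with $0<\|x_j\|<1/j$ so that $B(x_j,\|x_j\|/2)$ meets none of them. Follow the first $2^n-1$ evaluations of the run, answering outside those balls as if $F$ were $\|x\|^4$. Then, in each new ball $B_z$ visited, select a small ball containing none of these evaluation points. This makes all the answers correct. Selections in balls that are never visited are arbitrary.

Every evaluation point $y\in B(x_j,\|x_j\|/2)$ considered in run $j$ then satisfies $F(y)=\|y\|^4\ge F(x_j)/16$. ∎

# 5 The Role of 2-Regularity

Let $F(\bar x)=0$ and assume (H1). Put $A=F'(\bar x)$, and let $\bar P$ be the orthogonal projector onto $(\operatorname{im}A)^\perp$. In this section we assume that $D(h)=(\bar PF')'(\bar x;h)$ exists for all $h$. No further assumption is made at other solutions. Following [12], define

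$$\Psi_2(h)=A+D(h),\qquad T_2=\{h\in\ker A\mid D(h)h=0\}.$$

The mapping $F$ is *2-regular at $\bar x$* if $\Psi_2(h)$ is surjective for every $h\in T_2\setminus\{0\}$.

**Theorem 5.1** *If $F$ is 2-regular at $\bar x$, then (H2) and (H3) hold in a neighborhood of $\bar x$, so that Theorem 2.1 applies. Moreover, there is $R_*$ such that, for each $R_0\ge R_*$ and all $x^0$ close enough to $\bar x$, Step 3 is never entered.*

Property (H3) is known in this setting [11]. Here it comes out as a by-product.

**Proof.** For a matrix $N$, let $\sigma(N)=\min\{\|N^T\lambda\|\mid\|\lambda\|=1\}$. We first show that there is $c>0$ such that, for $x$ near $\bar x$ and $\delta=\|x-\bar x\|>0$,

$$\varphi(x)\le c\delta\quad\Longrightarrow\quad\sigma(F'(x))\ge c\delta.\tag{5.1}$$

Otherwise there are points $x^k=\bar x+t_kh^k$ with $t_k\to0+$, $\|h^k\|=1$ and $h^k\to h$, such that $F(x^k)=o(t_k^2)$ and $\sigma(F'(x^k))=o(t_k)$. Then $Ah=0$, and $D(h)h=0$ by (1.4). So $\Psi_2(h)$ is surjective. By (1.3),

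$$N_k:=(I-\bar P+t_k^{-1}\bar P)F'(x^k)\to\Psi_2(h).$$

But $\sigma(F'(x^k))\ge t_k\sigma(N_k)$ for large $k$, which is a contradiction.

By (5.1), $F'$ is surjective at all solutions near $\bar x$, except possibly $\bar x$ itself. At such solutions $P_*=0$, so (H2) holds.

Put $\theta=c/(1+\sqrt{2L})$ and $R_*=\max\{2,2/\theta\}$. Let $R\ge R_*$, and let $x\notin S$ be near $\bar x$. If $\varphi(x)\ge\theta\delta$, then $\delta\le R\varphi(x)/2$, and Lemma 3.1 at $\bar x$ provides an admissible trial point. If $\varphi(x)<\theta\delta$, then (5.1) shows that the Gauss–Newton point $y$ satisfies

$$\|y-x\|\le\frac{\varphi(x)^2}{c\delta}\le\frac\theta c\,\varphi(x),\qquad\varphi(y)\le\sqrt{L/2}\,\|y-x\|.$$

By the choice of $\theta$, this point is admissible.

Thus Step 2 always succeeds near $\bar x$. By (3.8), for $x^0$ close to $\bar x$ the iterates remain near $\bar x$, and reach or converge to a solution within $R\varphi(x^0)$ of $x^0$. This proves the last assertion and (H3). ∎

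We now prove a converse. Say that a differentiable mapping $\tilde F$ has *the same second-order data* as $F$ at $\bar x$ if $\tilde F'$ is Lipschitz continuous near $\bar x$ and

$$\tilde F(\bar x)=0,\qquad\tilde F'(\bar x)=A,\qquad(\bar P\tilde F')'(\bar x;\cdot)=D.$$

Say that a method *solves $\tilde F(x)=0$ superlinearly near $\bar x$* if there is a constant $K$ such that the run from every $y^0$ near $\bar x$ approaches superlinearly some solution $x^*$ with

$$\|x^*-y^0\|\le K\operatorname{dist}(y^0,\tilde F^{-1}(0))^{1/2}.\tag{5.2}$$

Condition (5.2) says that a run started very close to a solution does not end at a remote one.

**Theorem 5.2** *The following are equivalent.*

*(a) $F$ is 2-regular at $\bar x$.*

*(b) There is a method which solves superlinearly near $\bar x$ every equation $\tilde F(x)=0$ having the same second-order data as $F$ at $\bar x$.*

**Proof.** If (a) holds, every such $\tilde F$ is 2-regular at $\bar x$. Then (b) follows from Theorems 5.1 and 2.1. In particular, (5.2) follows from Theorem 2.1(a) and the Lipschitz continuity of $\tilde F$.

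Suppose that (a) fails, and let $\bar x=0$. Choose a unit vector $h\in T_2$ for which $\Psi_2(h)$ is not surjective. By (1.3) and (1.4), as $t\to0+$ the mappings $x\mapsto t^{-2}\bar PF(tx)$ converge to $\frac12D(x)x$, and their derivatives converge to $D(x)$, uniformly on bounded sets. Hence the mapping

$$\Phi(x)=Ax+\tfrac12D(x)x$$

has the Lipschitzian derivative $\Phi'=\Psi_2$.

For $j\ge1$, put $t_j=8^{-j}$, $r_j=t_j^2$, $x_j=t_jh$, and

$$A_j=\Phi'(x_j)=(I-\bar P+t_j\bar P)\Psi_2(h).$$

Then $\Phi(x_j)=0$ and $A_jh=0$, and there is a unit vector $\lambda_j$ orthogonal to $\operatorname{im}A_j$. The balls $B(x_j,3r_j)$ are disjoint. Define $s(x)=\langle h,x-x_j\rangle/r_j$ on the $j$th ball, and $s(x)=-1$ outside these balls.

Let $\beta$ be a smooth function with compact support in $B(0,3)$, equal to one on $B(0,2)$. For $\psi\in\mathcal F_2$, put

$$F_\psi(x)=\Phi(x)+\sum_j\beta\Bigl(\frac{x-x_j}{r_j}\Bigr)\Bigl[A_j(x-x_j)-\Phi(x)+r_j^2\psi(s(x))\lambda_j\Bigr].$$

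On the $j$th ball, the expression in brackets is $O(r_j^2)$. Its derivative is $O(r_j)$, and is Lipschitz continuous uniformly in $j$. Therefore $F_\psi'$ is Lipschitz continuous, and $F_\psi'(x)=\Phi'(x)+O(\|x\|^2)$. So $F_\psi$ has the same second-order data as $F$.

On $B(x_j,2r_j)$ we have $F_\psi(x)=A_j(x-x_j)+r_j^2\psi(s(x))\lambda_j$. Every solution in this ball satisfies $s(x)=s_\psi$, and $x_j+r_js_\psi h$ is such a solution.

Given a method, choose $\psi$ by Lemma 4.1 for the starting points $x_j+r_jth$, where $j\ge1$ and $t\in(0,1)$ is rational. Fix any $K$ and any neighborhood of $\bar x$. Take $j$ so large that $B(x_j,3r_j)$ lies in this neighborhood, and take $t$ so close to $s_\psi$ that $K(r_j|t-s_\psi|)^{1/2}<r_j$.

Every solution $x^*$ satisfying (5.2) then lies in $B(x_j,2r_j)$, so that $s(x^*)=s_\psi$. Points of the run outside $B(x_j,3r_j)$ are at distance at least $r_j$ from $x^*$. Points inside satisfy

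$$\|y^i-x^*\|\ge r_j|s(y^i)-s_\psi|\ge r_jq^{i+1}.$$

Hence the run does not approach $x^*$ superlinearly, and (b) fails. ∎

# 6 Problems with Critical Multipliers

Consider the problem

$$\text{minimize }f(x)\quad\text{subject to}\quad h(x)=0,\ \ g(x)\le0,\tag{6.1}$$

with data of class $C^3$, $l$ inequality constraints, and Lagrangian $\mathcal L=f+\langle\lambda,h\rangle+\langle\mu,g\rangle$. With $w=(x,\lambda,\mu)$, its Karush–Kuhn–Tucker system has the form (2.1), where

$$F(w)=\bigl(\nabla_x\mathcal L(w),\ h(x),\ (\mu_i,-g_i(x))_{i=1}^l\bigr),\qquad C=\{0\}\times\{(a,b)\in\mathbf R^2_+\mid ab=0\}^l.$$

The strata of each complementarity factor are the origin and the two open half-axes.

Let $\bar x$ be a stationary point, with multiplier set $\Lambda\ne\emptyset$. The Lipschitzian bound on the distance to $\{\bar x\}\times\Lambda$ fails precisely at the *critical* multipliers. Newton-type methods tend to be attracted to them, while the local theory of stabilized methods assumes a start near a noncritical multiplier; see [14]. The simplest example is $f(x)=h(x)=x^2$, with the critical multiplier $\lambda=-1$.

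We assume only the second-order sufficient condition in its general form:

(SOSC) For every $\xi\ne0$ with $f'(\bar x)\xi\le0$, $h'(\bar x)\xi=0$, and $g_i'(\bar x)\xi\le0$ for all active $i$, there are $\lambda_0\ge0$, $\lambda$ and $\mu\ge0$ with $\langle\mu,g(\bar x)\rangle=0$, such that the function $\ell_0=\lambda_0f+\langle\lambda,h\rangle+\langle\mu,g\rangle$ satisfies $\ell_0'(\bar x)=0$ and $\ell_0''(\bar x)[\xi,\xi]>0$.

These multipliers may depend on $\xi$, and need not be related to the one near which the method is started.

**Theorem 6.1** *Under (SOSC), hypotheses (H1)–(H3) hold at $\bar w=(\bar x,\bar\lambda,\bar\mu)$ for every $(\bar\lambda,\bar\mu)\in\Lambda$. Consequently, Algorithm 2.1, started near $\bar w$, either stops at or converges $Q$-superlinearly to a point of $\{\bar x\}\times\Lambda$, entering Step 3 only finitely many times.*

**Proof.** Since $F$ is of class $C^2$, (H1) and (H2) hold. We claim that

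$$\|x-\bar x\|=O(\varphi(w))\quad\text{for $w$ near $\bar w$}.\tag{6.2}$$

Otherwise there are $w^k\to\bar w$ with $t_k=\|x^k-\bar x\|>0$ and $\rho(w^k)=o(t_k^2)$. Then

$$h(x^k)=o(t_k^2),\qquad g(x^k)\le o(t_k^2).\tag{6.3}$$

Pass to a subsequence along which $(x^k-\bar x)/t_k\to\xi$ and, for each $i$, either $g_i(x^k)=o(t_k^2)$ or $\mu_i^k=o(t_k^2)$. In the first case $g_i(\bar x)=0$, and in the second $\bar\mu_i=0$. Let $c$ consist of $h$ and the functions $g_i$ of the first kind, and let $\nu^k\to\bar\nu$ be the corresponding multipliers. Then

$$c(\bar x)=0,\qquad c(x^k)=o(t_k^2),\qquad c'(x^k)(x^k-\bar x)=O(t_k^2).$$

The function $\ell=f+\langle\bar\nu,c\rangle$ satisfies $\nabla\ell(\bar x)=0$ and $\nabla\ell(x^k)=c'(x^k)^T(\bar\nu-\nu^k)+o(t_k^2)$. Hence

$$\ell(x^k)-\ell(\bar x)=\tfrac12\langle\nabla\ell(x^k),x^k-\bar x\rangle+o(t_k^2)=o(t_k^2),$$

and so $f(x^k)-f(\bar x)=o(t_k^2)$.

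Together with (6.3), this shows that (SOSC) applies to $\xi$, and that $\ell_0(x^k)-\ell_0(\bar x)\le o(t_k^2)$ for the corresponding function $\ell_0$. But this difference equals $\frac12t_k^2\ell_0''(\bar x)[\xi,\xi]+o(t_k^2)$, a contradiction. This proves (6.2).

The polyhedron $\Lambda$ is defined by the linear conditions $\nabla_x\mathcal L(\bar x,\lambda,\mu)=0$, $\mu\ge0$, and $\mu_i=0$ for inactive $i$. For $w$ near $\bar w$, they are violated by $O(\rho(w)+\|x-\bar x\|)$. By Hoffman's theorem [9], the distance to a nonempty polyhedron is bounded by a multiple of the violation of its defining conditions. With (6.2), this gives (H3).

It remains to apply Theorem 2.1. By (6.2), the primal part of the limit is $\bar x$. ∎

Some questions are left open. The order of convergence in Theorem 2.1(c) deteriorates with the dimension of the kernel, and we do not know whether it can be made quadratic under the same assumptions. Our lower bounds concern deterministic methods only. Finally, the example in Theorem 4.2 has an irregular solution set, and it does not exclude a cheap replacement of Step 3 for structured problems such as (6.1).
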